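\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[Normal approximation of the GPI]{Exact Conditions for the Normal Approximation of the Generalized Poverty Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Generalized Poverty Index is $\delta(J_n)$, where
\[
J_n=\frac1n\sum_{j=1}^{Q_n}c(n,Q_n,j)\,d\Big(\frac{Z-Y_{j,n}}{Z}\Big),
\]
$Z$ is the poverty line and $Y_{1,n}\le\dots\le Y_{Q_n,n}$ are the sampled incomes below it. Lo proved its asymptotic normality for smooth weights and smooth quantile functions. We prove a Berry--Esseen inequality with an absolute constant and with no smoothness assumption. For indices with a concave kernel, which allow all nonnegative, nonincreasing and integrable rank weights, the bound involves only the influence function $\phi$ and the bias. For these indices we also prove converses. Asymptotic normality at scale $\sqrt n$ holds if and only if $E\phi^2<\infty$ and the bias is $o(n^{-1/2})$. The error of the normal approximation is $O(n^{-1/2})$ if and only if $E|\phi|^3<\infty$ and the bias is $O(n^{-1})$. Slower rates are characterized too. The results are applied to the Shorrocks, Thon, Sen and Kakwani indices.
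\end{abstract}

\maketitle

\section{Introduction}

Poverty is measured on survey samples, so a comparison between regions or dates rests on an approximation to a sampling distribution. The measures in common use go back to the axiomatic work of Sen \cite{sen}. They include those of Thon \cite{thon}, Kakwani \cite{kakwani}, Foster, Greer and Thorbecke \cite{fgt} and Shorrocks \cite{shorrocks}; see \cite{zheng} for a survey.

Lo \cite{lo} gathered these measures in one formula, the Generalized Poverty Index (GPI), and proved its asymptotic normality. His theorem requires a bounded $C^1$ limiting weight and a differentiable quantile function whose derivative obeys a tail bound. Later work gave asymptotic linear representations, also uniformly in time and over classes of indices \cite{losall,lmkh}, and allowed relative poverty lines \cite{secklo}. These results give sufficient conditions for a Gaussian limit, without a rate.

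More is known when the weights do not involve the number of the poor, because the GPI is then an $L$-statistic. Central limit theorems without a density are due to Stigler \cite{stigler} and Boos \cite{boos}, among others. Mason and Shorack \cite{ms} found necessary and sufficient conditions for suitably regular, regularly varying weights. Berry--Esseen bounds were obtained for smooth weights by Helmers \cite{helmers}, for trimmed statistics by Bjerve \cite{bjerve}, for certain unbounded weights by Helmers and Hu\v{s}kov\'a \cite{hh}, and for Lipschitz weights by Chen and Shao \cite{cs}. Bounds for general symmetric statistics are given in \cite{vz,jlwz}. For sample means, Ibragimov \cite{ibragimov} characterized the distributions for which a given polynomial rate holds; see also \cite{hall}. We know of no such characterization for general monotone rank weights.

The aim of this paper is to determine when the GPI is asymptotically normal and how fast the convergence is. Let $Y,Y_1,\dots,Y_n$ be independent incomes with an arbitrary distribution function $G$, and let $Y_{1,n}\le\dots\le Y_{n,n}$ be the order statistics. The poverty line $Z>0$ is given. Put $H=P(Y<Z)$ and $Q_n=\#\{i\le n:Y_i<Z\}$. As in \cite{lo},
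\begin{equation}\label{gpi}
GPI_n=\delta(J_n),\qquad
J_n=\frac1n\sum_{j=1}^{Q_n}c(n,Q_n,j)\,d\Big(\frac{Z-Y_{j,n}}Z\Big),
\end{equation}
where the $c(n,q,j)$ are real weights.

Theorem \ref{t1} bounds the distance from $J_n$ to normality at every sample size. Besides the usual term for the linear part, it needs only the first moment of a remainder. It loses a factor $\sqrt{\log}$ on that moment, and this loss is unavoidable. No such bound holds for general nonlinear statistics \cite[Example 4.1]{cs}. For concave kernels the first moment in question is exactly the bias. Theorems \ref{t2} and \ref{t3} then give necessary and sufficient conditions for asymptotic normality and for each rate, with no logarithmic loss. The weights may jump or be unbounded, and $G$ may have atoms and gaps. Since $H=1$ is allowed, ordinary $L$-statistics of nonnegative variables are included.

Section 2 associates a kernel with each index. The theorems are stated in Section 3 and proved in Section 4. Section 5 treats particular indices.

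\section{How the poverty indices are described by a kernel}

Throughout, $d$ is nonnegative and nondecreasing, and may be unbounded. The deprivation of an individual is $D=d((Z-Y)/Z)$ if $Y<Z$, and $D=0$ otherwise. It is assumed finite. For $t>0$ put
\[
S(t)=P(D>t),\qquad N_n(t)=\#\{i\le n:D_i>t\}.
\]
The vector $e_t(Y)=(1_{\{Y<Z\}},1_{\{D>t\}})$ is a vertex of the triangle
$\mathbb T=\{(h,s):0\le s\le h\le1\}$. Its expectation and its sample mean are
\[
\theta_t=(H,S(t)),\qquad \theta_{n,t}=(Q_n/n,N_n(t)/n).
\]
Define the \emph{kernel} of the index, on the grid points of $\mathbb T$, by
\[
\Psi_n(q/n,m/n)=\frac1n\sum_{j=1}^m c(n,q,j).
\]
The deprivations exceeding $t$ are those of the $N_n(t)$ lowest incomes. Hence
\begin{equation}\label{layer}
J_n=\int_0^\infty\Psi_n(\theta_{n,t})\,dt .
\end{equation}

\subsection{The non-weighted indices}
The Foster--Greer--Thorbecke (FGT), Watts and Chakravarty indices have $\Psi_n(h,s)=s$. Their functions $d(u)$ are $u^\alpha$, $-\log(1-u)$ and $1-(1-u)^\alpha$ respectively.

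\subsection{The weighted indices}
Let $\omega\ge0$ be nonincreasing and integrable on $(0,1)$, and let $\psi(x)=\int_0^x\omega$. Weighting by the rank in the whole sample, or by the rank among the poor, gives the kernels
\begin{equation}\label{two}
\Psi(h,s)=\psi(s),\qquad \Psi(h,s)=h\,\psi(s/h),
\end{equation}
with $0/0=0$. Both are continuous and concave on $\mathbb T$.

The Shorrocks index has $c(n,q,j)=(2n-2j+1)/n$, so its kernel is exactly $2s-s^2$. The Thon index has $c(n,q,j)=2(n-j+1)/(n+1)$, and its kernel is $2s-s^2-s(1-s)/(n+1)$.

The Kakwani index of real order $k>0$ has $c(n,q,j)=q(q-j+1)^k/P_k(q)$, where $P_k(q)=\sum_{j\le q}j^k$. The Sen index is the case $k=1$. Let $\Psi$ be the second kernel in \eqref{two}, with $\psi(x)=1-(1-x)^{k+1}$. Then
\begin{equation}\label{disc}
|\Psi_n(h,s)-\Psi(h,s)|\le (k+1)^2\,\frac{s}{nh}.
\end{equation}
Indeed, $v(r)=P_k(r)-r^{k+1}/(k+1)$ satisfies $0\le v(q)-v(r)\le q^k-r^k$ for $0\le r\le q$. With $x=m/q$, it follows that
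\[
|P_k(q)-P_k(q-m)-\psi(x)P_k(q)|=|v(q)-v(q-m)-\psi(x)v(q)|\le q^k\psi(x).
\]
Now use $\psi(x)\le(k+1)x$ and $P_k(q)\ge q^{k+1}/(k+1)$.

\subsection{Indices without a concave kernel}
The Clark--Hemming--Ulph index has kernel $h^{\alpha-1}s$, which is not concave for $\alpha\neq1$. Among our theorems only the first applies to it. The Ray index has a coefficient that depends on the incomes, and is not of the form \eqref{gpi}. Both are smooth functions of sample means, and we do not discuss them further.

\section{Normal approximation of the GPI}

Let $\mathbb T_t$ be the convex hull of the values that $e_t(Y)$ takes with positive probability. It contains $\theta_{n,t}$ almost surely, and $\theta_t$ lies in its relative interior. A function is \emph{quasi-convex} if its sublevel sets are convex. Our first condition describes a linearization of the kernel.

\medskip
\noindent(W1) There are affine functions $\ell_t$ and quasi-convex functions $\rho_{n,t}\ge0$ on $\mathbb T_t$, measurable in $t$, such that $\int_0^\infty E|\ell_t(e_t(Y))|\,dt<\infty$ and
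\[
|\Psi_n-\ell_t|\le\rho_{n,t}\quad\text{at the grid points of }\mathbb T_t .
\]

This does not restrict the weights, since a quasi-convex majorant always exists. In applications $\ell_t$ is tangent at $\theta_t$ to the limiting kernel. The population index, the influence function and the remainder are
\[
J=\int_0^\infty\ell_t(\theta_t)\,dt,\quad
\phi(Y)=\int_0^\infty\ell_t(e_t(Y))\,dt-J,\quad
R_n=n\int_0^\infty\rho_{n,t}(\theta_{n,t})\,dt.
\]
Put $\Sigma_n=\sum_{i\le n}\phi(Y_i)$ and $\sigma^2=E\phi^2$. Then $E\phi=0$, and \eqref{layer} gives
\begin{equation}\label{lin}
|n(J_n-J)-\Sigma_n|\le R_n\quad\text{a.s.}
\end{equation}

The converses use a second condition.

\medskip
\noindent(W2) All the $\Psi_n$ are restrictions of one continuous concave function $\Psi\ge0$ on $\mathbb T$, and $\int_0^\infty\Psi(\theta_t)\,dt<\infty$.
\medskip

Under (W2) we always take for $\ell_t$ an affine function with $\ell_t\ge\Psi$ on $\mathbb T_t$ and $\ell_t(\theta_t)=\Psi(\theta_t)$. Any measurable choice will do, for instance the one with the gradient of least norm. We take $\rho_{n,t}=\ell_t-\Psi$, which is convex. Then (W1) holds, $J=\int_0^\infty\Psi(\theta_t)\,dt$, and
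\begin{equation}\label{conc}
n(J_n-J)=\Sigma_n-R_n,\qquad ER_n=n(J-EJ_n),\qquad 0\le R_1\le J+\phi(Y_1).
\end{equation}
In particular $\phi\ge-J$.

Let $\mathcal N$ be a standard normal variable and $\Phi$ its distribution function. When $0<\sigma<\infty$, put
\begin{gather*}
X_n=\frac{\sqrt n(J_n-J)}\sigma,\qquad \kappa_n=\sup_x|P(X_n\le x)-\Phi(x)|,\\
\beta_n=E\min\Big(\frac{\phi^2}{\sigma^2},\frac{|\phi|^3}{\sigma^3\sqrt n}\Big),\qquad
b_n=\frac{ER_n}{\sigma\sqrt n}.
\end{gather*}
For fixed $\phi$ we have $\beta_n\to0$. Under (W2), $b_n=\sqrt n(J-EJ_n)/\sigma$ is the standardized bias.

\begin{theorem}\label{t1}
There is an absolute constant $C$ such that, whenever (W1) holds and $0<\sigma<\infty$,
\begin{equation}\label{be1}
\kappa_n\le C\Big(\beta_n+b_n\sqrt{\log(e+1/b_n)}\Big)
\end{equation}
and
\begin{equation}\label{be2}
\kappa_n\le C\Big(\beta_n+\frac{\|R_n\|_2}{\sigma\sqrt n}\Big).
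\end{equation}
The last term of \eqref{be1} is read as $0$ when $b_n=0$. Even under (W2), it cannot be replaced by a function of $b_n$ of smaller order as $b_n\to0$.
\end{theorem}

Since $C$ is absolute, the distribution, the poverty line and the index may all vary with $n$. In the next two theorems they are fixed.

\begin{theorem}\label{t2}
Assume (W2). Then $\sqrt n(J_n-J)$ converges in law to a centered normal distribution, possibly degenerate, if and only if
\[
E\phi^2<\infty\quad\text{and}\quad J-EJ_n=o(n^{-1/2}).
\]
The limiting variance is then $\sigma^2$.
\end{theorem}

\begin{theorem}\label{t3}
Assume (W2) and $0<\sigma<\infty$. Let $\varepsilon_n>0$ tend to zero, with $\sqrt n\,\varepsilon_n$ nondecreasing. Then
\[
\kappa_n=O(\varepsilon_n)\quad\Longleftrightarrow\quad\beta_n+b_n=O(\varepsilon_n).
\]
In particular, $\kappa_n=O(n^{-1/2})$ if and only if
\[
E|\phi|^3<\infty\quad\text{and}\quad J-EJ_n=O(n^{-1}).
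\]
For $0<a<1/2$, $\kappa_n=O(n^{-a})$ if and only if $P(\phi>x)=O(x^{-2-2a})$ as $x\to\infty$ and $J-EJ_n=O(n^{-1/2-a})$.
\end{theorem}

These statements pass from $J_n$ to $GPI_n$.

\begin{corollary}\label{c1}
Let $\delta$ be continuous and strictly increasing, with a Lipschitz derivative in a neighborhood of $J$, and let $\delta'(J)>0$. Then Theorems \ref{t2} and \ref{t3} hold, with the same conditions on $\phi$ and $J-EJ_n$, when $\sqrt n(J_n-J)$ is replaced by $\sqrt n(GPI_n-\delta(J))/\delta'(J)$.
\end{corollary}

For comparison, we record how the weight condition of \cite{lo} fits this setting. The argument is of the classical kind \cite{boos}, and needs no smoothness of $G$ or $d$.

\begin{corollary}\label{c2}
Let $d$ be bounded, $H<1$ and $L_n(u)=c(n,Q_n,\lceil nu\rceil)$. Suppose that
\[
\sup_{0<u\le Q_n/n}|L_n(u)-L(u)-\gamma(u)(Q_n/n-H)|=o_P(n^{-1/2}),
\]
where $L$ is bounded on $[0,1]$ and continuous on $(0,1)$, and $\gamma$ is integrable. Put
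\[
J=\int_0^\infty\!\!\int_0^{S(t)}L(u)\,du\,dt,\qquad
\mu=\int_0^\infty\!\!\int_0^{S(t)}\gamma(u)\,du\,dt.
\]
Then $\sqrt n(J_n-J)=n^{-1/2}\sum_{i\le n}\phi_0(Y_i)+o_P(1)$, where
\[
\phi_0(Y)=\int_0^\infty L(S(t))\big(1_{\{D>t\}}-S(t)\big)dt+\mu\big(1_{\{Y<Z\}}-H\big).
\]
\end{corollary}

By linearity in $d$, asymptotic normality extends to every $d$ of bounded variation. Under the hypotheses of \cite{lo}, $E\phi_0^2$ is the variance given in the main theorem there, once the cross term is multiplied by $1-G(Z)$. That factor does appear in the formula of \cite{lo} for the Kakwani class.

\section{Proofs of the results}

We write $Y_i=G^{-1}(U_i)$, with $U_i$ independent and uniform on $(0,1)$, and regard $\phi$ also as a function on $(0,1)$. For fixed $t$, the point $\theta_{n,t}$ is almost surely an affine function of the numbers of $U_i$ in the three \emph{cells}
\[
(0,S(t)],\qquad(S(t),H],\qquad(H,1].
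\]
Let $(U_i')$ be an independent copy of $(U_i)$. For a statistic $F$, let $F^i$ be its value when $U_i$ is replaced by $U_i'$. For a function $g$, write $g_i=g(U_i)$ and $g_i'=g(U_i')$. Exchanging $U_i$ and $U_i'$ gives
\begin{equation}\label{swap}
E|g_i|\,|F-F^i|=E(|g_i|+|g_i'|)(F-F^i)_+ .
\end{equation}

We start from the inequality of Chen and Shao \cite[Theorem 2.1]{cs}. Suppose that $E\xi_1=0$ and $nE\xi_1^2=1$, and put $W=\sum_{i\le n}\xi_i$ and $\beta=nE\min(\xi_1^2,|\xi_1|^3)$. Then, for every statistic $F$,
\begin{equation}\label{cs}
\sup_x|P(W+F\le x)-\Phi(x)|\le6.1\beta+E|WF|+\sum_iE|\xi_i|\,|F-F^i| .
\end{equation}
The main step is to bound the last sum by the size of the remainder itself.

\subsection{The Berry--Esseen inequality}
In this subsection the constants are absolute. For $g\in L^2(0,1)$ let
\[
g^*(u)=\sup_{I\ni u}\frac1{|I|}\int_I|g|,
\]
where $I$ runs over subintervals of $(0,1]$. Then $g^*\ge\|g\|_1$ and $g^*\ge|g|$ almost everywhere. The Hardy--Littlewood theorem gives $\|g^*\|_r\le C\|g\|_r$ for $r=2,3$.

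For disjoint intervals $I,I'$ of the form $(u,v]$, with lengths $p,q>0$, put
\[
a_{II'}=\frac1p\int_I|g|+\frac1q\int_{I'}|g|,\qquad
f_{II'}=a_{II'}(q1_I-p1_{I'}).
\]
These functions are centered, and $|f_{II'}|\le g^*+\|g\|_1\le2g^*$. Define
\[
V_n(g)=\sup_{I,I'}\Big|\sum_{i\le n}f_{II'}(U_i)\Big|,\qquad
\Gamma_n(g)=\Big(\sum_{i\le n}g^*(U_i)^2\Big)^{1/2}.
\]
The supremum may be restricted to rational endpoints, so it is measurable.

\begin{lemma}\label{l1}
For $r\ge2$,
\[
\|V_n(g)\|_r+\Big\|\sum_{i\le n}(g_i-Eg_i)\Big\|_r\le C\sqrt r\,\|\Gamma_n(g)\|_r .
\]
\end{lemma}

\begin{proof}
Step functions with at most five steps form a VC-subgraph class. So the class consisting of $g$ and the $f_{II'}$ has VC index bounded by an absolute constant, and has envelope $2g^*$. We follow the proof of \cite[Theorem 2.14.1]{vw}. Symmetrize with random signs \cite[Lemma 2.3.1]{vw}. Given the sample, the polynomial covering bound for VC classes and sub-Gaussian chaining \cite[Theorem 2.6.7 and Corollary 2.2.5]{vw} bound the sub-Gaussian norm of the symmetrized supremum by $C\Gamma_n(g)$. Its conditional $L^r$ norm is therefore at most $C\sqrt r\,\Gamma_n(g)$. Integrate over the sample.
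\end{proof}

\begin{lemma}\label{l2}
Assume (W1) and $ER_n<\infty$.

(a) For $g\in L^2(0,1)$,
\[
\sum_iE(|g_i|+|g_i'|)(R_n-R_n^i)_+\le6E[V_n(g)R_n].
\]

(b) If $|g|\le1$, $M\ge1$ and $\mathcal E=\{V_n(g)+\Gamma_n(g)\le M\}$, then
\[
\sum_iE(|g_i|+|g_i'|)(R_n-R_n^i)_+1_{\mathcal E}\le24M\,ER_n .
\]
\end{lemma}

\begin{proof}
By subadditivity of the positive part and Tonelli's theorem, it suffices to prove both bounds for $\rho=\rho_{n,t}(\theta_{n,t})$ in place of $R_n$, with $t$ fixed. We have $\rho=\rho^i$ unless $U_i$ and $U_i'$ lie in different cells. There are at most six ordered pairs of distinct cells of positive length. Fix one pair $(I,I')$, with lengths $p,q$ and $a=a_{II'}$. We bound the contribution of the events $\{U_i\in I,\ U_i'\in I'\}$.

Condition on the number $m$ of sample points in $I\cup I'$. The number $X$ of points in $I$ is then binomial with parameters $m$ and $p/(p+q)$. Let $\pi_k=P(X=k)$ and
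\[
z_k=qk-p(m-k),\qquad\text{so that}\qquad az_X=\sum_if_{II'}(U_i).
\]
As $X$ varies, $\theta_{n,t}$ moves along a segment in $\mathbb T_t$. Thus $\rho=r(X)$, where the sequence $r\ge0$ is first nonincreasing and then nondecreasing. With $r_k^+=(r(k)-r(k-1))_+$, this gives
\begin{equation}\label{uni}
\sum_{k=1}^xr_k^+\le r(x),\qquad0\le x\le m.
\end{equation}
From $q(j+1)\pi_{j+1}=p(m-j)\pi_j$ we obtain, by telescoping, de Moivre's identity (see \cite{dz})
\begin{equation}\label{dm}
qk\pi_k=E[z_X;X\ge k].
\end{equation}

Given the cells containing $U_1,\dots,U_n$ and $U_i'$, the variable $|g_i|+|g_i'|$ has mean $a$ on $\{U_i\in I,U_i'\in I'\}$. There are $X$ indices with $U_i\in I$, and $P(U_i'\in I')=q$. By \eqref{dm} and \eqref{uni}, the contribution to (a) is therefore
\begin{equation}\label{contr}
a\sum_{k=1}^mqk\pi_kr_k^+=E\Big[az_X\sum_{k=1}^Xr_k^+\Big]\le E[a|z_X|\,r(X)].
\end{equation}
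Since $a|z_X|\le V_n(g)$, part (a) follows on averaging over $m$.

For (b), note that $a\le2$. On $\mathcal E$ we have $a|z_X|\le M$ and
\[
a^2\big(q^2X+p^2(m-X)\big)=\sum_if_{II'}(U_i)^2\le4M^2.
\]
Also $(p+q)p(m-X)=q^2X+p^2(m-X)-qz_X$. Hence on $\mathcal E$ the count $X$ belongs to
\[
\mathcal K=\{k:\ a|z_k|\le M,\ \ a^2(p+q)p(m-k)\le6M^2\}.
\]
We replace $1_{\mathcal E}$ by $1_{\{X\in\mathcal K\}}$, which depends only on the counts. The contribution to (b) is then at most the first sum in \eqref{contr}, restricted to $k\in\mathcal K$.

Let $v_k=E[z_X\mid X\ge k]$. By \eqref{dm},
\[
E[z_X(X-k)_+]=\sum_{j>k}qj\pi_j=\sum_{j\ge k}p(m-j)\pi_j\le p(m-k)P(X\ge k).
\]
Since $z_X-z_k=(p+q)(X-k)$, Jensen's inequality gives
\[
v_k(v_k-z_k)\le(p+q)p(m-k).
\]
Thus $v_k\le|z_k|+\sqrt{(p+q)p(m-k)}$, and $av_k\le4M$ for $k\in\mathcal K$. By \eqref{dm} and \eqref{uni}, the restricted sum is at most
\[
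4M\sum_kP(X\ge k)r_k^+\le4M\,Er(X).
\]
Average over $m$ and add the six contributions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We may assume $b_n<\infty$. Put $\xi=\phi/(\sigma\sqrt n)$, $W=\sum_i\xi_i$ and $\Delta=R_n/(\sigma\sqrt n)$. Let $F\ge0$ be a statistic. By \eqref{lin}, $W-F\le X_n\le W+F$ on $\{\Delta\le F\}$. Applying \eqref{cs} to $F$ and to $-F$ gives
\begin{equation}\label{sand}
\kappa_n\le6.1\beta_n+P(\Delta>F)+E|W|F+\sum_iE|\xi_i|\,|F-F^i|.
\end{equation}
With $F=\Delta$, identity \eqref{swap} and Lemma \ref{l2}(a) yield
\begin{equation}\label{key}
\kappa_n\le6.1\beta_n+6E\big[(|W|+V_n(\xi))\Delta\big].
\end{equation}
Since $E\Gamma_n(\xi)^2\le C$, Lemma \ref{l1} and the Cauchy--Schwarz inequality give \eqref{be2}.

For \eqref{be1}, let $\eta=\beta_n+b_n$. We may assume that $\lambda=\log(1/\eta)\ge1$. Put
\begin{gather*}
g=\xi1_{\{|\xi|\le1\}},\qquad\overline W=\sum_i(g_i-Eg_i),\\
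\Gamma=\Gamma_n(g),\qquad T=|\overline W|+V_n(g)+\Gamma .
\end{gather*}
We have $g^*\le1$, $nE(g^*)^2\le C$ and $nE(g^*)^4\le nE(g^*)^3\le C\beta_n$. In particular $E\Gamma^4\le C$. Since $e^{\lambda x}\le1+\lambda x+e^\lambda x^2$ on $[0,1]$,
\[
E\Gamma^{2\lambda}\le Ee^{\lambda\Gamma^2}\le\exp(C\lambda+Ce^\lambda\beta_n)\le e^{2C\lambda}.
\]
By Lemma \ref{l1}, $\|T\|_{2\lambda}\le C_0\sqrt\lambda$ with an absolute $C_0\ge1$. For $M=eC_0\sqrt\lambda$, Markov's inequality gives $P(T>M)\le e^{-2\lambda}=\eta^2$.

We use \eqref{sand} with
\[
F=\min(\Delta,\chi),\qquad\chi=\min\{1,(M+1-T)_+\}.
\]
First, $P(\Delta>F)\le P(\Delta>1)+P(T>M)\le b_n+\eta^2$. Since $0\le F\le1$, replacing $W$ by $\overline W$ and $\xi_i$ by $g_i$ in the last two terms of \eqref{sand} costs at most $3\beta_n$. Since $F=0$ when $T>M+1$, we have $E|\overline W|F\le(M+1)b_n$ and
\[
(F-F^i)_+\le(\Delta-\Delta^i)_+1_{\{T\le M+1\}}+(\chi-\chi^i)_+ .
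\]
Insert this in \eqref{swap} and sum over $i$. By Lemma \ref{l2}(b), the first term contributes at most $24(M+1)b_n$. For the second term, exchange $U_i$ and $U_i'$, and observe that
\[
(\chi^i-\chi)_+\le|T-T^i|\,1_{\{T>M\}}\le4\big(g^*(U_i)+g^*(U_i')\big)1_{\{T>M\}}.
\]
Its contribution is therefore at most
\[
4E\Big[1_{\{T>M\}}\sum_i\big(g^*(U_i)+g^*(U_i')\big)^2\Big]
\le16\|\Gamma^2\|_2\,P(T>M)^{1/2}\le C\eta .
\]
Altogether $\kappa_n\le C(\eta+b_n\sqrt\lambda)$, which implies \eqref{be1}.

For sharpness, take $d\equiv1$, $H=1/2$ and $\Psi(h,s)=\min\{s,1/2+x/(2\sqrt n)\}$, with $x>0$. Then $X_n=\min(W,x)$, $\beta_n=n^{-1/2}$ and $\kappa_n\ge1-\Phi(x)$. As $n\to\infty$, $b_n$ tends to $b(x)=E(\mathcal N-x)_+$. As $x\to\infty$,
\[
1-\Phi(x)\sim x\,b(x)\sim b(x)\sqrt{2\log(1/b(x))}.\qedhere
\]
\end{proof}

\subsection{The necessary and sufficient conditions}
Until the end of the proof of Theorem \ref{t3} we assume (W2). Constants may now depend on the distribution and on the statistics considered, but not on $n$ or $M$.

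Call a sequence of nonnegative symmetric statistics $T_n$ \emph{subadditive} if, almost surely,
\[
T_{m+n}(U_1,\dots,U_{m+n})\le T_m(U_1,\dots,U_m)+T_n(U_{m+1},\dots,U_{m+n}).
\]
The sequences $|\Sigma_n|$ and $V_n(g)$ are subadditive. So is $R_n$, because $\ell_t-\Psi$ is convex. Fix $\zeta_j=1/(2(j+1)^2)$, so that $\sum_{j\ge1}\zeta_j<1/2$. The next lemma uses the idea of the Hoffmann-J{\o}rgensen inequality \cite{hj}: a large value needs one large observation or two large blocks.

\begin{lemma}\label{l3}
Let $(T_n)$ be subadditive, with $ET_1^2<\infty$ and $T_n/\sqrt n$ bounded in probability. Put
\[
\Lambda(y)=E\min(T_1^2,T_1^3/y),\qquad\tau_n(y)=\frac{n^{3/2}}{y^3}+\frac{n\Lambda(y)}{y^2}.
\]
There is $K<\infty$ such that, for all $n\ge1$ and $y>0$,
\[
P(T_n>y)\le K\tau_n(y),\qquad E(T_n-y)_+\le Ky\,\tau_n(y).
\]
In particular, $T_n/\sqrt n$ is uniformly integrable.
\end{lemma}

\begin{proof}
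Let $A=\sum_{j\ge1}2^{1-j}\zeta_j^{-6}$. Choose $K\ge16$ so large that
\begin{equation}\label{tight}
\sup_nP(T_n>K^{1/3}\sqrt n)\le1/(2A).
\end{equation}
We prove the first bound by induction on $n$.

Split the sample into blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and continue until only singletons remain. At depth $j\ge1$ there are at most $2^{j-1}$ pairs of sibling blocks. Each such block has a size $m<n$ with $m\le2^{1-j}n$. Descend from the whole sample, always choosing the block on which the statistic is larger. By subadditivity, $T_n>y$ implies that some singleton has value above $y/2$, or that two siblings at some depth $j$ both have value above $\zeta_jy$.

Siblings are independent, $nP(T_1>y/2)\le8\tau_n(y)$, and $\tau_m(\zeta y)\le(m/n)\zeta^{-3}\tau_n(y)$ for $m\le n$ and $\zeta\le1$. Writing $\tau=\tau_n(y)$, the induction hypothesis therefore gives
\[
P(T_n>y)\le8\tau+AK^2\tau^2 .
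\]
For $n=1$ this holds without any hypothesis. If $K\tau\le1/(2A)$, the right side is at most $K\tau$. If $1/(2A)<K\tau<1$, then $y>K^{1/3}\sqrt n$ and \eqref{tight} gives the bound. If $K\tau\ge1$, the bound is trivial.

The second bound follows by integration, since $y^2\tau_n(y)$ is nonincreasing. It gives $E(T_n/\sqrt n-x)_+\le K(x^{-2}+x^{-1}ET_1^2)$, hence uniform integrability.
\end{proof}

\begin{lemma}\label{l4}
Let $(T_n)$ be as in Lemma \ref{l3}, with $T_n\ge R_n$. For $M\ge2$ and $n\ge1$,
\[
\frac1nE\big[R_n(T_n-M\sqrt n)_+\big]\le C\Lambda(\sqrt n)+\frac C{M^2\sqrt n}\max_{m<n}ER_m ,
\]
where an empty maximum is $0$.
\end{lemma}

\begin{proof}
By convexity, $R_n/n$ is at most the average of $R_m/m$ over all subsamples of size $m$. Hence, for every nonnegative symmetric statistic $F$ of $U_1,\dots,U_n$,
\begin{equation}\label{jensen}
n^{-1}E[R_nF]\le m^{-1}E[R_mF],\qquad m\le n.
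\end{equation}
Let $n_j=\lceil n/2^j\rceil$ for $0\le j\le k$, where $k$ is the first index with $n_k=1$. For $j\ge1$ put $m_j=n_{j-1}-n_j$, so that $1\le m_j\le2^{1-j}n$. Define
\[
y_j=M\sqrt n\,(1-\zeta_1-\dots-\zeta_j)\ge\sqrt n,\qquad
u_j=n_j^{-1}E\big[R_{n_j}(T_{n_j}-y_j)_+\big].
\]
We must bound $u_0$. Apply \eqref{jensen} to the sizes $n_{j-1}$ and $n_j$. Then use subadditivity of $T$, and the independence of the first $n_j$ observations from the next $m_j$. This gives
\[
u_{j-1}\le u_j+\frac{ER_{n_j}}{n_j}\,E(T_{m_j}-\zeta_jM\sqrt n)_+ .
\]
By Lemma \ref{l3} and the inequality $\Lambda(\zeta_jM\sqrt n)\le\Lambda(\sqrt n)/\zeta_j$,
\[
E(T_{m_j}-\zeta_jM\sqrt n)_+\le C\sqrt n\,\zeta_j^{-2}\big(2^{-3j/2}M^{-2}+2^{-j}\Lambda(\sqrt n)\big).
\]
With the first term in the bracket we use $ER_{n_j}/n_j\le2^jn^{-1}\max_{m<n}ER_m$. With the second we use $ER_{n_j}/n_j\le C2^{j/2}n^{-1/2}$, which follows from $ER_m\le ET_m\le C\sqrt m$. In both cases the series $\sum_j2^{-j/2}\zeta_j^{-2}$ appears, and it converges. Finally,
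$u_k\le E[T_1^2;T_1>\sqrt n]\le\Lambda(\sqrt n)$.
\end{proof}

The last lemma shows that the remainder cannot compensate for a heavy tail of $\phi$. Part (b) is a one-sided analogue of the lower bounds for sums in \cite{ibragimov,hall}, proved by Lindeberg's replacement method.

\begin{lemma}\label{l5}
(a) If $\sqrt n(J_n-J)$ is bounded in probability, then $\sigma<\infty$.

(b) If $0<\sigma<\infty$, then $\beta_n\le C(\kappa_n+n^{-1/2})$.
\end{lemma}

\begin{proof}
We use that $\phi\ge-J$ and $\Sigma_n\ge n(J_n-J)$.

(a) Suppose $\sigma=\infty$. Let $h(x)=e^{-x}-1+x$ and $k(\lambda)=Eh(\lambda\phi)=Ee^{-\lambda\phi}-1$. The function $k$ is continuous on $[0,\infty)$, and $k(0)=0$. By Fatou's lemma, $k(\lambda)/\lambda^2\to\infty$ as $\lambda\downarrow0$. So for large $n$ we can choose $\lambda_n\to0$ with $k(\lambda_n)=1/n$, and then $\lambda_n\sqrt n\to0$. Since $h(2x)\le Ch(x)$ for $x\ge-1$, for large $n$ we have
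\[
Ee^{-\lambda_n\Sigma_n}=(1+1/n)^n\ge2,\qquad Ee^{-2\lambda_n\Sigma_n}\le e^C.
\]
But $e^{-\lambda_n\Sigma_n}\le e^{-\lambda_nn(J_n-J)}$, which tends to $1$ in probability. Uniform integrability gives $\limsup Ee^{-\lambda_n\Sigma_n}\le1$, a contradiction.

(b) Let $\xi_i$ and $W$ be as in the proof of Theorem \ref{t1}, and let $f(x)=\Phi(x-1)$. Since $W\ge X_n$ and $f$ increases from $0$ to $1$,
\[
Ef(W)-Ef(\mathcal N)\ge-\kappa_n.
\]
Let $\gamma_1,\dots,\gamma_n$ be independent centered normal variables of variance $1/n$, independent of the sample. Put
\[
f_i(x)=Ef(x+\xi_1+\dots+\xi_{i-1}+\gamma_{i+1}+\dots+\gamma_n),
\]
and let $r_i(x)=f_i(x)-f_i(0)-f_i'(0)x-f_i''(0)x^2/2$. The first two moments of $\xi_i$ and $\gamma_i$ agree, so
\[
Ef(W)-Ef(\mathcal N)=\sum_iE[r_i(\xi_i)-r_i(\gamma_i)].
\]
By Lindeberg's theorem, the sums in the definition of $f_i$ tend to $\mathcal N$ in Kolmogorov distance, uniformly in $i$. As $f''$ and $f'''$ have bounded variation, $f_i''$ and $f_i'''$ converge, uniformly in $i$ and $x$, to the corresponding derivatives of $\tilde f(x)=\Phi((x-1)/\sqrt2)$.

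Now $\tilde f'''<0$ on $[0,1]$, and $\tilde f''(0)>0\ge\tilde f''(x)$ for $x\ge1$. Hence there is $c>0$ such that, for large $n$, all $i$ and all $x\ge0$,
\[
f_i''(x)-f_i''(0)\le-c\min(x,1).
\]
Integrating twice gives $r_i(x)\le-c'\min(x^2,x^3)$ for $x\ge0$, with $c'>0$. Also $|r_i(x)|\le C|x|^3$ for every $x$. Since $\xi_i\ge-J/(\sigma\sqrt n)$, the negative values of the $\xi_i$ contribute $O(n^{-1/2})$ in total, both to the sum above and to $\beta_n$. The $\gamma_i$ contribute $O(n^{-1/2})$ too. Thus $-\kappa_n\le-c'\beta_n+Cn^{-1/2}$ for large $n$. The remaining $n$ are covered by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Under the two conditions, $R_n/\sqrt n\to0$ in $L^1$ by \eqref{conc}, and the central limit theorem for $\Sigma_n$ gives the limit.

Conversely, suppose that there is a centered normal limit. Lemma \ref{l5}(a) gives $\sigma<\infty$. By \eqref{conc}, $ER_1^2<\infty$ and $R_n/\sqrt n$ is bounded in probability. By Lemma \ref{l3} it is uniformly integrable. Therefore $\sqrt n(J_n-J)=(\Sigma_n-R_n)/\sqrt n$ is uniformly integrable. Its mean tends to the mean of the limit, which is $0$.
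\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Rescale $\Psi$ so that $\sigma=1$; then $ER_n=\sqrt n\,b_n$. Either side of the equivalence implies that $R_n/\sqrt n$ is bounded in probability. Put
\[
T_n=R_n+|\Sigma_n|+V_n(\phi).
\]
This sequence is subadditive, $T_n/\sqrt n$ is bounded in probability by Lemma \ref{l1}, and $T_1\le J+4\phi^*(U_1)$. So Lemmas \ref{l3} and \ref{l4} apply. Write $\phi=\phi_1+\phi_2$ with $\phi_1=\phi1_{\{|\phi|\le\sqrt n\}}$. Then $\phi^*\le\phi_1^*+\phi_2^*$, and
\[
\Lambda(\sqrt n)\le C\big(n^{-1/2}+n^{-1/2}E(\phi_1^*)^3+E(\phi_2^*)^2\big)\le C(n^{-1/2}+\beta_n).
\]
Note also that $n^{-1/2}\le\varepsilon_n/\varepsilon_1$.

Suppose that $\beta_n+b_n=O(\varepsilon_n)$. Since $\sqrt n\,\varepsilon_n$ is nondecreasing, $\max_{m<n}ER_m=O(\sqrt n\,\varepsilon_n)$. By \eqref{key},
\[
\kappa_n\le6.1\beta_n+\frac6nE[R_nT_n]\le6.1\beta_n+12b_n+\frac6nE\big[R_n(T_n-2\sqrt n)_+\big].
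\]
This is $O(\varepsilon_n)$ by Lemma \ref{l4}.

Suppose now that $\kappa_n=O(\varepsilon_n)$. Lemma \ref{l5}(b) gives $\beta_n=O(\varepsilon_n)$. Let $W=\Sigma_n/\sqrt n$. Since $X_n\le W$, inequality \eqref{cs} with $F=0$ gives, for every $x$,
\[
P(X_n\le x<W)=P(X_n\le x)-P(W\le x)\le\kappa_n+6.1\beta_n .
\]
On $\{T_n\le(M+1)\sqrt n\}$, both $X_n$ and $W$ lie in $[-M-1,M+1]$, so that
\[
\frac{R_n}{\sqrt n}=\int_{-M-1}^{M+1}1_{\{X_n\le x<W\}}\,dx .
\]
Off this event, $(T_n-M\sqrt n)_+\ge\sqrt n$. Therefore
\[
b_n\le2(M+1)(\kappa_n+6.1\beta_n)+\frac1nE\big[R_n(T_n-M\sqrt n)_+\big].
\]
Fix $M$ so large that $C/M^2\le1/2$ in Lemma \ref{l4}. Multiplying by $\sqrt n$, we obtain
\[
ER_n\le C'\sqrt n\,\varepsilon_n+\tfrac12\max_{m<n}ER_m .
\]
By induction $ER_n\le2C'\sqrt n\,\varepsilon_n$, that is, $b_n=O(\varepsilon_n)$.

For the special cases, $\sqrt n\beta_n$ increases to $E|\phi|^3$. If $0<a<1/2$, then $\beta_n=O(n^{-a})$ is equivalent to $P(|\phi|>x)=O(x^{-2-2a})$. One direction follows from $\beta_n\ge nP(|\phi|>\sqrt n)$, and the other by integrating the tail. Only the upper tail matters, since $\phi\ge-J$.
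\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
For Theorem \ref{t2}, apply the delta method to $\delta$ and to its inverse. For Theorem \ref{t3}, extend $\delta$ to a continuous strictly increasing function on $\mathbb R$. The standardized $GPI_n$ equals $h_n(X_n)$, where $h_n$ is continuous and strictly increasing, and $h_n(x)=x+O(x^2/\sqrt n)$ for $|x|\le c\sqrt n$. The Kolmogorov distance between $h_n(X_n)$ and $h_n(\mathcal N)$ is $\kappa_n$. That between $h_n(\mathcal N)$ and $\mathcal N$ is $O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Let $\Psi(s)=\int_0^sL$ and $\Theta(s)=\int_0^s\gamma$. In \eqref{layer}, $t$ ranges over a bounded interval, so
\[
J_n=\int\Psi(N_n(t)/n)\,dt+\Big(\frac{Q_n}n-H\Big)\int\Theta(N_n(t)/n)\,dt+o_P(n^{-1/2}).
\]
The second integral tends to $\mu$ in probability. The first satisfies (W1) with
\[
\ell_t(s)=\Psi(S(t))+L(S(t))(s-S(t)),\qquad
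\rho_t(s)=\Big|\int_{S(t)}^s|L(u)-L(S(t))|\,du\Big|.
\]
The $t$ with $S(t)=0$ contribute nothing. For the others, $\rho_t(s)$ is $o(|s-S(t)|)$ as $s\to S(t)$, and is at most $2\|L\|_\infty|s-S(t)|$. Thus $\sqrt n\,E\rho_t(N_n(t)/n)\to0$, boundedly in $t$. Hence $ER_n=o(\sqrt n)$, and \eqref{lin} completes the proof.
\end{proof}

\section{Normal approximation of particular indices}

\subsection{The FGT-like class}
Here $\phi=D-ED$ and $R_n=0$. Our theorems reduce to the classical results for a sample mean, including Ibragimov's theorem for variables bounded from below.

\subsection{The Shorrocks-like indices}
Let $\Psi(h,s)=\psi(s)$ as in \eqref{two}, and let $B_n\psi$ be the $n$th Bernstein polynomial of $\psi$. The two quantities in our criteria are
\[
\phi=\int\omega(S(t))\big(1_{\{D>t\}}-S(t)\big)dt,\qquad
J-EJ_n=\int(\psi-B_n\psi)(S(t))\,dt,
\]
where the integrals run over $\{t:0<S(t)<1\}$. A regular distribution allows any monotone weight, however rough.

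\begin{corollary}\label{c3}
Suppose that the quantile function of $D$ is Lipschitz. Then $\kappa_n=O(n^{-1/2})$ for every nonincreasing integrable weight $\omega\ge0$ with $\sigma>0$.
\end{corollary}

\begin{proof}
Let $K$ be the Lipschitz constant. The image under $S$ of Lebesgue measure on $\{0<S<1\}$ has density at most $K$. Hence $|\phi|\le K\psi(1)$. Since $\psi\ge B_n\psi$ and $\psi$ is nondecreasing,
\[
J-EJ_n\le K\int_0^1(\psi-B_n\psi)\le K\Big(\frac1n-\frac1{n+1}\Big)\sum_{j=1}^n\psi(j/n)\le\frac{K\psi(1)}{n+1}.
\]
Apply Theorem \ref{t3}.
\end{proof}

The hypothesis holds, for example, when $d(u)=u$ and $G$ has a density bounded away from zero between its lower endpoint and $Z$.

A gap in the distribution can slow the convergence. Let $D$ be bounded, and suppose that $S(t)=v\in(0,1)$ on an interval of positive length. Take $\omega(u)=1+(v-u)_+^k$ with $0<k<1$. This weight is H\"older continuous of order $k$, so the bias is $O(n^{-(k+1)/2})$. Each $t$ in the interval contributes $E(v-N_n(t)/n)_+^{k+1}/(k+1)$, which has exactly this order. By Theorem \ref{t3}, $\kappa_n=O(n^{-k/2})$ and no larger exponent is possible. For $\omega=1+1_{(0,v)}$ the bias has order $n^{-1/2}$, and Theorem \ref{t2} excludes a centered normal limit.

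For the Shorrocks index, $(\psi-B_n\psi)(s)=s(1-s)/n$, so the bias is at most $ED/n$. Up to an additive constant, $\phi=2\int_0^D(1-S(t))\,dt$, so $\phi$ and $D$ have the same finite moments. Let $D$ be integrable and nondegenerate. Then asymptotic normality holds exactly when $ED^2<\infty$, and in that case $\kappa_n=O(n^{-1/2})$ exactly when $ED^3<\infty$. For this Lipschitz weight, sufficiency is contained in \cite[Theorem 3.3]{cs}.

The Thon index differs from the Shorrocks index by at most $n^{-2}\sum_iD_i$. This is $O_P(1/n)$. If $ED^2<\infty$, it is at most $C/n$ outside an event of probability $O(1/n)$. So both equivalences hold for the Thon index too.

\subsection{The Kakwani class}
These weights depend on $Q_n$, and they are not Lipschitz when $k<1$. Nevertheless the bound has the same form as for a mean of $nH$ observations. Put $\nu_r=(E[D^r\mid Y<Z])^{1/r}$.

\begin{corollary}\label{c4}
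Let $k>0$, $0<H<1$ and $0<\nu_3<\infty$. The Kakwani index of order $k$ satisfies, for every $n$,
\[
\kappa_n\le\frac{C_k}{(1-H)^{3/2}}\,\frac{(\nu_3/\nu_2)^3}{\sqrt{nH}},
\]
where $C_k$ depends only on $k$. Conversely, if $0<H<1$, $0<\nu_2<\infty$ and $\kappa_n=O(n^{-1/2})$, then $\nu_3<\infty$.
\end{corollary}

\begin{proof}
Let $\psi$ and $\Psi$ be as in \eqref{disc}, and put $x=x_t=S(t)/H$. Condition (W1) holds with
\[
\ell_t(h,s)=\psi(x)h+\psi'(x)(s-xh),\qquad
\rho_{n,t}=2\max\Big\{\ell_t-\Psi,\ (k+1)^2\frac s{nh}\Big\},
\]
because a maximum of quasi-convex functions is quasi-convex.

The variable $\phi+J$ vanishes when $Y\ge Z$. We have $\ell_t(1,1)\ge1$, $0\le\ell_t(1,0)\le(k+1)x_t$ and $\psi'\le k+1$. Hence
\[
D\le\phi+J\le(k+1)(D+\nu_1)\quad\text{when }Y<Z.
\]
By the Cauchy--Schwarz inequality, $J^2\le H\,E(\phi+J)^2$. Thus
\[
\sigma^2\ge H(1-H)\nu_2^2,\qquad E|\phi|^3\le C_kH\nu_3^3 .
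\]

Since $\psi'$ is bounded and $|\psi''(u)|\le C_k/(1-u)$, for $x<1$ and $0\le y\le1$ we have
\[
\psi(x)+\psi'(x)(y-x)-\psi(y)\le C_k\min\Big\{|y-x|,\frac{(y-x)^2}{1-x}\Big\}.
\]
To see this, use Taylor's formula when $|y-x|\le(1-x)/2$, and the bound on $\psi'$ otherwise.

Given $Q_n=q\ge1$, the count $N_n(t)$ is binomial with parameters $q$ and $x$. Its variance is $v=qx(1-x)$, and its fourth central moment is at most $3v^2+v$. Use the first term of the minimum when $q(1-x)\le1$, and the second otherwise. In both cases the conditional second moment of $n(\ell_t-\Psi)(\theta_{n,t})$ is at most $C_kx$. This variable vanishes if $x=1$ or $Q_n=0$. Also $E(N_n(t)/Q_n)^2\le x$. By the inequalities of Minkowski and Markov,
\[
\|R_n\|_2\le C_k\int_0^\infty\sqrt{x_t}\,dt\le C_k\int_0^\infty\min\{1,(\nu_3/t)^{3/2}\}\,dt=3C_k\nu_3 .
\]
The bound now follows from \eqref{be2}.

For the converse, let $J_n'$ be the index whose kernel is exactly $\Psi$. It has the same $J$ and $\phi$. By \eqref{disc}, $|J_n-J_n'|\le C_k\sum_iD_i/(nQ_n)$. By Chebyshev's inequality, this is at most $C/n$ outside an event of probability $O(1/n)$. So $J_n'$ also has the rate $n^{-1/2}$. Theorem \ref{t3} gives $E|\phi|^3<\infty$, and $D\le\phi+J$ gives $\nu_3<\infty$.
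\end{proof}

\section{Conclusion}

The GPI satisfies a Berry--Esseen inequality with an absolute constant, whatever the regularity of its weights and of the income distribution. For concave kernels, the tail of the influence function and the bias together decide whether the normal approximation holds and at what rate. The converses have been proved only for concave kernels and for their usual discretizations, and all the bounds use the true $\sigma$ and a known poverty line. Converses for other kernels, and bounds for the studentized index, are not addressed here.

\end{document}
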